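\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\vc}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\noindent THE FIXED-EFFECTS PROBIT ESTIMATOR IS BIASED AWAY FROM ZERO AT EVERY CLUSTER SIZE

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent ABSTRACT

He and Ouyang (2020) proved that replicating the data drives the conditional logistic estimator to the ordinary maximum likelihood estimator (MLE), and they observed by simulation that this limit exaggerates the true effect. For the probit link, where conditioning does not remove the cluster effects, the direction of the bias has been known only from simulations, special designs and large-cluster expansions. We determine it for every fixed cluster size, every covariate design and every distribution of the cluster effects. The probit MLE is consistent if and only if the true slope is zero. Otherwise its limit is strictly longer than the true slope in an information norm. With one covariate, or with Gaussian covariates, the limit is the true slope times a constant greater than one. The proof writes the expected profile score as an integral of covariances with linear threshold events, and controls these covariances by a multiplier that moves with the fitted intercept. It follows that large replication weights bias even a correctly specified random-effects probit analysis.

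\section{Introduction}

We study binary outcomes observed in $J$ clusters. Cluster $j$ has $K_j$ individuals, with covariates $\vc X_{j,k}\in\R^P$ and outcomes $Y_{j,k}\in\{0,1\}$. Given $K_j$, the covariates $\vc X_j$ and a real cluster effect $b_j$, the outcomes are independent and
\begin{equation}\label{eq:model}
\Pr(Y_{j,k}=1\mid K_j,\vc X_j,b_j)=\Phi(\vc X_{j,k}^T\vc\beta_0+b_j),\qquad k=1,\dots,K_j .
\end{equation}
Here $\Phi$ is the standard normal distribution function. We write $\phi$ for its density and $\bPhi=1-\Phi$. The target is $\vc\beta_0$, and limits are taken as $J\to\infty$.

\begin{assum}[Sampling]\label{as:iid}
The clusters $(K_j,\vc X_j,b_j,\vc Y_j)$ are independent and identically distributed, $K_j$ is bounded, and $\E\sum_k\|\vc X_{j,k}\|^2<\infty$.
\end{assum}

\begin{assum}[Within-cluster variation]\label{as:rank}
For every $\vc z\ne\vc 0$, the numbers $\vc X_{j,1}^T\vc z,\dots,\vc X_{j,K_j}^T\vc z$ are, with positive probability, not all equal.
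\end{assum}

Nothing is assumed about the distribution of $b_j$ or its dependence on the covariates. The rest of this section defines the estimator, reviews earlier work and poses the problem. Section~\ref{sec:main} gives the main result, and the Appendix proves the inequality on which it rests.

\subsection{The ordinary probit regression estimator}

The log-likelihood of cluster $j$ and the average profile log-likelihood are
\[
\ell_j(\vc\beta,b)=\sum_{k=1}^{K_j}\log\Phi\{(2Y_{j,k}-1)(\vc X_{j,k}^T\vc\beta+b)\},\qquad
l^o(\vc\beta)=\frac1J\sum_{j=1}^J\sup_b\ell_j(\vc\beta,b).
\]
A cluster whose outcomes are all equal contributes zero. The ordinary, or fixed-effects, MLE $\hat{\vc\beta}^o$ maximizes $l^o$. Each intercept is estimated from a bounded number of observations, so the MLE faces the incidental parameter problem of Neyman and Scott (1948).

For the logit link with matched pairs, the MLE is exactly twice the consistent conditional estimator (Andersen, 1980; Abrevaya, 1997). For the probit link, much of the evidence comes from simulation. Heckman (1981) reported a small bias toward zero with eight observations per cluster, whereas Greene (2004) found a substantial bias away from zero.

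The closest theoretical result is due to Fern\'andez-Val (2009), who built on the large-cluster expansion of Hahn and Newey (2004). He showed that, as the cluster size $K$ tends to infinity, the $1/K$ term of the probit bias is a positive definite matrix-weighted average of $\vc\beta_0$. Fern\'andez-Val and Weidner (2016) extended this to two-way effects; see also their review (2018). These expansions do not determine the sign of the bias at a given $K$. We know of no earlier result that does so for general designs, or that excludes designs in which the bias cancels.

\subsection{Problem of interest: the bias of the replication limit}

A common sampling weight $R$ can be represented by $R$ copies of each observation. Following He and Brumback (2013), He and Ouyang (2020) proved that the conditional logistic estimator computed from these copies tends to the ordinary MLE as $R\to\infty$. Their warning against large weights combines this theorem with a simulation in which the MLE overshoots.

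In model \eqref{eq:model} the outcome total is not sufficient for $b_j$. The usual substitute for conditioning is to integrate $b_j$ against a normal working density $\omega$, which we hold fixed. With $R$ copies, the population criterion is
\begin{equation}\label{eq:MR}
M_R(\vc\beta)=\E\Big[\frac1R\log\int\exp\{R\,\ell_j(\vc\beta,b)\}\,\omega(b)\,db\Big].
\end{equation}
As $R$ grows, this also tends to the ordinary criterion $M(\vc\beta)=\E\sup_b\ell_j(\vc\beta,b)$. The effect of large weights therefore depends on the bias of the ordinary MLE.

\medskip
\noindent{\bf Research questions:} With cluster sizes fixed, is the probit MLE ever consistent for a nonzero slope? If not, does its bias always point away from zero?

\subsection{A motivating example}\label{sec:example}

Take matched pairs with a treatment indicator, $X_{j,1}=1$ and $X_{j,2}=0$, and suppose that every $b_j$ equals $b$. The outcomes $(1,0)$ and $(0,1)$ have profile log-likelihoods $2\log\Phi(\beta/2)$ and $2\log\bPhi(\beta/2)$. The limit $\beta^*$ of the MLE therefore solves
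\[
\frac{\Phi(\beta^*/2)}{\bPhi(\beta^*/2)}=\frac{\Phi(b+\beta_0)\,\bPhi(b)}{\bPhi(b+\beta_0)\,\Phi(b)} .
\]
For $\beta_0=1$ and $b=-0.5,\,0,\,1,\,2$, this gives $\beta^*=1.94,\,2,\,2.45,\,3.20$. Moreover, $\beta^*\to\infty$ as $b\to\infty$. Thus the size of the bias depends on the cluster effects and is unbounded, although its sign is the same in each case. With three or more individuals the fitted intercept has no closed form in general, and this calculation is unavailable.

\section{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let model \eqref{eq:model} and Assumptions \ref{as:iid} and \ref{as:rank} hold. Then $M$ has a unique maximizer $\vc\beta^*$, and $\hat{\vc\beta}^o\to\vc\beta^*$ in probability. Moreover:
\begin{enumerate}
\item[(a)] $\vc\beta^*=\vc\beta_0$ if and only if $\vc\beta_0=\vc 0$.
\item[(b)] The matrix $\vc I=-\int_0^1\nabla^2M\{\vc\beta_0+t(\vc\beta^*-\vc\beta_0)\}\,dt$ is positive definite. If $\vc\beta_0\ne\vc 0$, then
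\[
\vc\beta_0^T\vc I(\vc\beta^*-\vc\beta_0)=\vc\beta_0^T\nabla M(\vc\beta_0)>0,
\qquad\text{and hence}\qquad
\vc\beta^{*T}\vc I\vc\beta^*>\vc\beta_0^T\vc I\vc\beta_0 .
\]
\item[(c)] If $P=1$ and $\beta_0\neq0$, then $\beta^*/\beta_0>1$.
\item[(d)] Suppose that $\vc X_{j,k}=\vc m_j+\vc e_{j,k}$, where the $\vc e_{j,k}$ are independent $N(\vc 0,\vc\Sigma)$ vectors, independent of $(K_j,\vc m_j,b_j)$. Then $\vc\beta^*=c\,\vc\beta_0$ for some $c>1$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:rep}
Under the same assumptions, each $M_R$ has a maximizer, and any sequence of maximizers $\vc\beta_R^*$ tends to $\vc\beta^*$. If $\vc\beta_0\neq\vc 0$, then for all large $R$ we have $\vc\beta^*_R\neq\vc\beta_0$, and $\beta_R^*/\beta_0>1$ when $P=1$.
\end{corollary}

We add three comments. First, the theorem covers unequal cluster sizes, arbitrarily strong effects and arbitrarily rare outcomes. Second, for general covariates part (b) concerns the whole slope vector. It does not assert that each coordinate is inflated, a property that depends on the parametrization. Third, Corollary~\ref{cor:rep} applies even when $\omega$ is the true density of $b_j$ given the covariates, so that $R=1$ gives the correct likelihood.

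The proof uses two propositions. The first is standard (Andersen and Gill, 1982, Corollary II.2; Newey and McFadden, 1994, Theorem 2.7).

\begin{pro}\label{pro:concave}
Suppose that finite concave random functions on $\R^P$ converge pointwise in probability to a finite nonrandom function with a unique maximizer. Then their maximizers exist with probability tending to one, and converge in probability to that maximizer.
\end{pro}

The second is a new inequality for a single cluster. Fix real numbers $x_1,\dots,x_K$, and let the $Y_k$ be independent Bernoulli variables with means $\Phi(x_k)$. When the intercept is shifted by $a$, the score of individual $k$ is
\begin{equation}\label{eq:score}
s_k(a)=H(x_k+a)\{Y_k-\Phi(x_k+a)\},\qquad H=\frac{\phi}{\Phi\bPhi}.
\end{equation}
Each $s_k$ is strictly decreasing. The fitted shift $\hat a$ solves $\sum_ks_k(\hat a)=0$. If the outcomes are all one or all zero, we set $\hat a=+\infty$ or $\hat a=-\infty$ respectively, and give $s_k(\hat a)$ its limiting value $0$.

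\begin{pro}\label{pro:key}
For every $K$, every $x_1,\dots,x_K$ and every $\tau\in(\min_kx_k,\max_kx_k)$,
\[
\E\sum_{k:\,x_k>\tau}s_k(\hat a)>0 .
\]
\end{pro}

In words, wherever a cluster is split by true risk, the higher-risk part has a positive expected score after the intercept has been fitted.

For the logistic distribution function $F$, the analogue is elementary because the weight $H$ is constant. In that case $\E s_k(\hat a)/F'(x_k)=-\E\int_0^{\hat a}F'(x_k+t)/F'(x_k)\,dt$, which increases in $x_k$ by log-concavity of $F'$. For the probit link, the weight $H(x_k+\hat a)$ is correlated with $Y_k$. The resulting term has no fixed sign, and it is of the same order as the bias itself. The Appendix shows how to control it.

\begin{proof}[Proof of Theorem \ref{thm:main}]
In a cluster containing both outcomes, the profile log-likelihood is smooth in $\vc\beta$. Its second derivative in direction $\vc z$ is
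\[
-\min_{c\in\R}\sum_kw_k(\vc X_{j,k}^T\vc z-c)^2,
\]
where each $w_k\in(0,1)$ is a value of $-(\log\Phi)''$. At $\vc\beta=\vc 0$ its value is bounded, and its gradient is at most a constant times $\sum_k\|\vc X_{j,k}\|$. By Assumption~\ref{as:iid}, $M$ is therefore finite and may be differentiated twice under the expectation. Every outcome pattern has positive conditional probability, so Assumption~\ref{as:rank} makes $\nabla^2M$ negative definite.

For $\vc z\neq\vc 0$, with positive probability some pair has $Y_{j,k}=1$, $Y_{j,l}=0$ and $\vc X_{j,k}^T\vc z<\vc X_{j,l}^T\vc z$. On this event $\sup_b\ell_j(t\vc z,b)\to-\infty$ as $t\to\infty$. Since $\ell_j\le0$, it follows that $M(t\vc z)\to-\infty$. Thus $M$ has compact upper level sets and a unique maximizer. The law of large numbers and Proposition~\ref{pro:concave} give $\hat{\vc\beta}^o\to\vc\beta^*$ in probability.

Put $x_k=\vc X_{j,k}^T\vc\beta_0+b_j$ and $r_k=\E[s_k(\hat a)\mid K_j,\vc X_j,b_j]$. Then $\sum_kr_k=0$ and $\nabla M(\vc\beta_0)=\E\sum_kr_k\vc X_{j,k}$. If $\vc\beta_0=\vc 0$, symmetry gives $r_k=0$, so $\vc\beta^*=\vc 0$. Otherwise Proposition~\ref{pro:key} and Assumption~\ref{as:rank} give
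\[
\vc\beta_0^T\nabla M(\vc\beta_0)=\E\sum_kx_kr_k=\E\int_{\min x_k}^{\max x_k}\ \sum_{k:\,x_k>\tau}r_k\ d\tau>0 .
\]
Since $\nabla M(\vc\beta_0)=\vc I(\vc\beta^*-\vc\beta_0)$, parts (a), (b) and (c) follow.

For (d) we use the proportionality argument of Li and Duan (1989). Let $\vc\beta_0\ne\vc 0$, and write $\vc\beta^*=c\vc\beta_0+\vc z$ with $\vc z^T\vc\Sigma\vc\beta_0=0$. The intercept absorbs $\vc m_j$. Given $K_j$, the vector $(\vc e_{j,k}^T\vc z)_k$ has mean zero and is independent of $(Y_{j,k},\vc e_{j,k}^T\vc\beta_0)_k$. The profile log-likelihood is concave in the vector of linear predictors, so Jensen's inequality gives $M(\vc\beta^*)\le M(c\vc\beta_0)$. Uniqueness forces $\vc z=\vc 0$, and (b) gives $c>1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rep}]
The expression inside the expectation in \eqref{eq:MR} is the logarithm of the $L^R(\omega)$ norm of $\exp\ell_j(\vc\beta,\cdot)$. It increases to $\sup_b\ell_j$, and it is bounded below by the integrable variable $\int\ell_j\,\omega\,db$. It is concave in $\vc\beta$ because marginals of log-concave functions are log-concave (Pr\'ekopa, 1973). Hence $M_R$ is finite and concave, and $M_R\uparrow M$. Since $M_R\le M$, its maximum is attained. Proposition~\ref{pro:concave} and Theorem~\ref{thm:main} complete the proof.
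\end{proof}

\section{Discussion}

The direction found by Greene (2004) in simulations, and by Fern\'andez-Val (2009) in the large-cluster limit, holds at every cluster size. With one covariate, no design and no distribution of cluster effects can make the probit MLE converge to an attenuated slope. Its limit is therefore an upper bound on the magnitude of the true effect. The warning of He and Ouyang (2020) about large weights also becomes a theorem for the probit link.

Our result concerns the direction of the asymptotic bias and leaves its size open. Section~\ref{sec:example} rules out a universal upper bound on $\beta^*/\beta_0$. We do not know whether $\beta^*/\beta_0\ge1+c/K$ holds for all designs with cluster size $K$, for an absolute constant $c>0$. Nor do we know whether Proposition~\ref{pro:key} extends to all smooth, strictly log-concave error densities.

\section*{References}
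{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abrevaya, J. (1997). The equivalence of two estimators of the fixed-effects logit model. \emph{Economics Letters} 55, 41--43.

Andersen, E. B. (1980). \emph{Discrete Statistical Models with Social Science Applications}. North-Holland.

Andersen, P. K. and R. D. Gill (1982). Cox's regression model for counting processes: a large sample study. \emph{Annals of Statistics} 10, 1100--1120.

Fern\'andez-Val, I. (2009). Fixed effects estimation of structural parameters and marginal effects in panel probit models. \emph{Journal of Econometrics} 150, 71--85.

Fern\'andez-Val, I. and M. Weidner (2016). Individual and time effects in nonlinear panel models with large $N$, $T$. \emph{Journal of Econometrics} 192, 291--312.

Fern\'andez-Val, I. and M. Weidner (2018). Fixed effect estimation of large $T$ panel data models. arXiv:1709.08980.

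Greene, W. (2004). The behaviour of the maximum likelihood estimator of limited dependent variable models in the presence of fixed effects. \emph{Econometrics Journal} 7, 98--119.

Hahn, J. and W. Newey (2004). Jackknife and analytical bias reduction for nonlinear panel models. \emph{Econometrica} 72, 1295--1319.

He, Z. and B. A. Brumback (2013). An equivalence of conditional and unconditional maximum likelihood estimators via infinite replication of observations. \emph{Communications in Statistics -- Theory and Methods} 42.

He, Z. and Y. Ouyang (2020). An asymptotic result of conditional logistic regression estimator. arXiv:2005.06158.

Heckman, J. J. (1981). The incidental parameters problem and the problem of initial conditions in estimating a discrete time--discrete data stochastic process. In C. F. Manski and D. McFadden (eds.), \emph{Structural Analysis of Discrete Data with Econometric Applications}. MIT Press.

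Li, K.-C. and N. Duan (1989). Regression analysis under link violation. \emph{Annals of Statistics} 17, 1009--1052.

Newey, W. K. and D. McFadden (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, Vol.~4. Elsevier.

Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.

O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

Owen, D. B. (1956). Tables for computing bivariate normal probabilities. \emph{Annals of Mathematical Statistics} 27, 1075--1090.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum} 34, 335--343.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. \emph{Annals of Mathematical Statistics} 24, 130--132.

}

\appendix
\begin{center}{\large\bf APPENDIX}\end{center}

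\section{Proof of Proposition \ref{pro:key}}

The total score vanishes at $\hat a$, so we may subtract any multiple $p(\hat a)$ of it from the score of the higher-risk individuals. Differentiating in $a$ then turns the expectation into an integral of covariances with the events $\{\hat a>a\}$. We choose the function $p$ so that this integral is positive.

We repeatedly use Chebyshev's association inequality: two nondecreasing functions of the same variable have nonnegative covariance.

\subsection{Inequalities for the normal distribution}

Put $h=\phi/\bPhi$ and $u=\phi/\Phi$, so that $H=h+u=h/\Phi$. Define
\[
v=hu=H\phi,\qquad g(y)=\frac{H'(y)}{H(y)}=h(y)-u(y)-y,\qquad \varepsilon(y)=\frac{g(y)}y,
\]
and let $\gamma=4/\pi-1=0.27323\ldots$. The function $H$ is even and $g$ is odd. Ratios at $y=0$ are understood as limits.

We use the following standard facts. The function $h$ is convex and $h'=h(h-y)\in(0,1)$ (Sampford, 1953), so $h$ is also log-concave. The variance of a standard normal variable conditioned to exceed $y$ is $1-h'(y)$. Laplace's continued fraction gives $y+y/(y^2+2)\le h(y)\le y+1/y$ for $y>0$.

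\begin{lemma}\label{lem:normal}
The following hold for $y\ge0$.
\begin{enumerate}
\item[(a)] $0<\varepsilon\le\varepsilon(0)=\gamma$ and $g'\le\varepsilon$. The functions $\varepsilon$ and $H\varepsilon$ are nonincreasing, and $1/\varepsilon-y^2/2$ is nondecreasing.
\item[(b)] $g<h/5$ and $\Phi h\ge y$.
\item[(c)] $g'\le y\phi/(2\Phi-1)$.
\item[(d)] $0.12\,v\exp(0.73/\varepsilon)\ge h'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $w=y^2/2$.

(a) Owen's (1956) identity $\Phi\bPhi=\pi^{-1}\int_0^1e^{-w(1+s^2)}(1+s^2)^{-1}ds$ gives
\[
\frac1{H(y)}=\sqrt{\frac2\pi}\int_0^1\frac{e^{-ws^2}}{1+s^2}\,ds .
\]
Let $V$ have density $f$ on $[0,1]$ proportional to this integrand. Then
\[
\varepsilon=\frac{d\log H}{dw}=\E V^2,\qquad \frac{d\varepsilon}{dw}=\varepsilon^2-\E V^4\le0,\qquad \varepsilon(0)=\gamma .
\]
All of (a) follows if $\E V^4\ge2\varepsilon^2$, for then $d\varepsilon/dw\le-\varepsilon^2$.

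Let $V_0$ be a standard normal variable conditioned to lie in $[0,1.2]$. With $q=2.4\phi(1.2)/\{2\Phi(1.2)-1\}=0.60536\ldots$, we have
\[
\E V_0^2=1-q=0.39463\ldots,\qquad \E V_0^4=3(1-q)-1.44q=0.31218\ldots .
\]
Thus $\E V_0^4>2(\E V_0^2)^2$ and $\E V_0^2>1.44\gamma$. Choose $c>0$ with $\E(cV_0)^2=\varepsilon$, so that $1.2c<1$, and let $f_0$ be the density of $cV_0$. On $[0,1.2c]$, the function $\log(f/f_0)$ is convex in $s^2$. Hence $\{f<f_0\}$ is an interval, say with endpoints $s_1,s_2\ge0$, and
\[
0\le\int_0^1(s^2-s_1^2)(s^2-s_2^2)(f-f_0)\,ds=\E V^4-\E(cV_0)^4\le \E V^4-2\varepsilon^2 .
\]

(b) The case $y=0$ is trivial. For $y>0$, part (a) and the lower bound on $h$ give $h/g\ge(3.5+w)(2w+3)/(2w+2)>5$. Also $\Phi h=\Phi^2H\ge(2\Phi-1)H=y+g\ge y$.

(c) The function $(2\Phi-1)/(y\phi)=2\sum_{n\ge0}y^{2n}/(2n+1)!!$ is convex in $w$. Its values at $y=0$ and $y=1.5$ are $2$ and $4.459\ldots$, both below $1/\gamma+w$. On $[0,1.5]$ it is therefore at most $1/\gamma+w\le1/\varepsilon$, and (c) follows from $g'\le\varepsilon$.

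For $y\ge1.5$, use $g'=uy+u^2-(1-h')$. The truncated normal density is at most $h(y)$, so its variance $1-h'$ is at least $1/(12h^2)$. Since $v'/v=g-y\le0$, we have $v\le v(1.5)<0.27<12^{-1/2}$, that is, $u^2<1/(12h^2)$. Hence $g'\le uy\le y\phi/(2\Phi-1)$.

(d) Let $\Lambda=\log v+0.73/\varepsilon$. For $y\ge y_0\ge0$, part (a) gives
\[
\Lambda(y)\ge\Lambda(y_0)+\log\{H(y)/H(y_0)\}-0.27(y^2-y_0^2)/2 .
\]
The right side is concave in $w$, so on an interval it is smallest at an endpoint. To five decimals,
\[
H(0)=1.59577,\quad H(2)=2.42846,\quad H(3)=3.28754,\quad g(2)=0.31797,
\]
and $h'(2)=0.88572$. These give $\Lambda(0)>2.219$ and $\Lambda(2)>2.559$. Taking $y_0=0$ yields $\Lambda>2.09>\log\{h'(2)/0.12\}$ on $[0,2]$. Taking $y_0=2$ yields $\Lambda>2.18>\log(1/0.12)$ on $[2,3]$. For $y\ge3$, the bounds $H\ge y$ and $g\le1/y$ give $\Lambda\ge\log(y/\sqrt{2\pi})+0.23y^2>2.24$. Since $h'$ is increasing and less than one, (d) follows.
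\end{proof}

For fixed $a\ne0$, write $y=x+a$ and define
\[
\chi(x)=\frac{|\Phi(y)-\Phi(x)|}{\bPhi(x)},\qquad
\lambda(x)=\partial_a\log\chi=\frac{\phi(y)}{\Phi(y)-\Phi(x)},\qquad
\xi(x)=\lambda(x)+g(y).
\]

\begin{lemma}\label{lem:mono}
(a) The function $\chi$ is increasing in $x$, while $\lambda$ and $\xi$ are nonincreasing.

(b) If $a<0\le x+a$, then $\partial_x\lambda\le-1/2$.

(c) If $a>0$, $y_1=x_1+a>0$ and $x_2>x_1$, then
\[
\lambda(x_1)-\lambda(x_2)>g(y_1)\{\chi(x_2)/\chi(x_1)-1\}.
\]
\end{lemma}

\begin{proof}
The formula $\chi=|1-\exp\{-\int_0^ah(x+s)\,ds\}|$ shows that $\chi$ is increasing. Let $m$ be the mean of a standard normal variable conditioned to lie between $x$ and $y$. Differentiation gives
\[
\psi:=-\partial_x\lambda=\lambda\,(y-m)=\frac{\phi(y)N_1}{N_0^2}>0,\qquad N_i=\Big|\int_x^y|y-z|^i\phi(z)\,dz\Big| .
\]
Now hold $y$ fixed and let $x$ move away from $y$. Then $\psi$ starts at $1/2$, and its logarithmic derivative in $|x-y|$ is $\phi(x)(|x-y|/N_1-2/N_0)$. This has the sign of $|x-y|/2-|y-m|$. That is the sign of $|x|-|y|$, because $m$ is displaced from the midpoint toward the origin.

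Hence $\psi\ge1/2$ when $x>y\ge0$, which is (b). Also, $\psi$ is smallest at $x=-y$, where it equals $y\phi(y)/\{2\Phi(y)-1\}$. By Lemma~\ref{lem:normal}(c) and evenness, $\psi\ge g'(y)$ for all $x$ and $y$. This proves (a).

For (c), let $x\in[x_1,x_2]$ and put $F(z)=1-\bPhi(z)/\bPhi(x)$ on $[x,y]$. Since $F'\le h(y)(1-F)$ and $F(y)=\chi$,
\[
(y-m)\chi=\int_x^yF(z)\,dz\ge\frac1{h(y)}\int_0^\chi\frac{s\,ds}{1-s}\ge\frac{\chi^2}{h(y)(2-\chi)} ,
\]
where the last step compares power series. From $h(x)=\chi m+(1-\chi)h(y)$ we obtain
\[
h(y)-h(x)=\chi\{h(y)-y\}+\chi(y-m)\le\{(2-\chi)h'(y)+\chi\}(y-m)\le2(y-m).
\]
Since $\lambda=h(y)(1-\chi)/\chi$, it follows that
\begin{equation}\label{eq:dchi}
\partial_x\chi=(1-\chi)\{h(y)-h(x)\}\le\frac{2\psi\chi}{h(y)}\le2\psi a_1,\qquad a_1=\min\{a,1/h(y_1)\}.
\end{equation}
Next, $a_1^2\le1/h(0)^2=\pi/2$, so
\[
\frac{\chi(x_1)}{1-\chi(x_1)}=h(y_1)\int_0^ae^{y_1s-s^2/2}ds\ge h(y_1)a_1\Big(1-\frac{a_1^2}6\Big)\ge\frac23h(y_1)a_1 .
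\]
As $h(y_1)a_1\le1$, this gives $\chi(x_1)\ge\frac25h(y_1)a_1>2g(y_1)a_1$ by Lemma~\ref{lem:normal}(b). By \eqref{eq:dchi}, $g(y_1)\partial_x\chi<\psi\,\chi(x_1)$. Integrating over $[x_1,x_2]$ proves (c).
\end{proof}

\subsection{A moving multiplier}

Let $U=\{k:x_k>\tau\}$ and let $L$ be its complement. Moving $\tau$ within the gap between these groups, we may assume that $\max_Lx_l<\tau<\min_Ux_k$ and $\tau\neq0$.

Until further notice, primes on the quantities below denote derivatives in $a$; $H'$ and $h'$ keep their usual meaning. Write $y_k=x_k+a$ and $g_k=g(y_k)$, and let $\chi_k,\lambda_k,\xi_k$ be the values of $\chi,\lambda,\xi$ at $x_k$. Put
\[
B_k=\bPhi(x_k)H(y_k),\qquad \mu_k=\E s_k(a)=-\operatorname{sgn}(a)B_k\chi_k,
\]
\[
A=\sum_{k\in U}B_k,\qquad \av f=\frac1A\sum_{k\in U}B_kf_k .
\]
Since $B_k'=B_kg_k$,
\begin{equation}\label{eq:dav}
\av f'=\av{f'}+\av{fg}-\av f\av g .
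\end{equation}

Given positive, nonrandom, continuous and piecewise smooth functions $\rho_l(a)$, $l\in L$, define
\[
\rho=\sum_{l\in L}\rho_l,\qquad p=\frac A{A+\rho},\qquad Z(a)=\sum_{k=1}^K\{1_U(k)-p(a)\}s_k(a).
\]
For every such choice, $Z(\hat a)=\sum_Us_k(\hat a)$. The mean of $Z(a)$ is
\begin{equation}\label{eq:Q}
Q(a)=-\operatorname{sgn}(a)\,p\sum_{l\in L}\big(\rho_l\av\chi-B_l\chi_l\big).
\end{equation}
Let $G(a)=\Pr(\hat a\le a)$ and $C(a)=\Cov(Z'(a),1\{\hat a>a\})$. We bound $C$ using three conditions:
\begin{enumerate}
\item[(C1)] $\rho_l'/\rho_l\ge\av g$, and $\rho_l'/\rho_l\ge g_i$ for every $i\in L$ with $x_i\ge x_l$.
\item[(C2)] If $y_l>0$, then $\rho_l\le B_l$.
\item[(C3)] If $y_l>0$, then $\rho_l'\ge B_lg_l$.
\end{enumerate}
Let $\mathcal F(a)$ be the set of $l\in L$ for which (C3) fails at $a$.

\begin{lemma}\label{lem:cov}
Suppose that $a>-\tau$ and that (C1) and (C2) hold at $a$ for all $l\in L$. Then $p'(a)\le0$ and
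\[
C(a)\ge-p(a)G(a)\sum_{l\in\mathcal F(a)}\Phi(x_l)H'(y_l).
\]
If, in addition, (C3) holds strictly for all $l$ and $a$ exceeds every finite value of $\hat a$, then $C(a)>0$.
\end{lemma}

\begin{proof}
We have $\{\hat a\le a\}=\{\sum_kH(y_k)Y_k\le\sum_kh(y_k)\}$, which is a linear threshold event. Put $\kappa_k=\Pr(\hat a\le a\mid Y_k=0)-G(a)$. Then
\begin{equation}\label{eq:kappa}
0\le\bPhi(x_k)\kappa_k=\Cov(Y_k,1\{\hat a>a\})=\E[\Phi(x_k)-Y_k;\,\hat a\le a]\le\Phi(x_k)G(a).
\end{equation}

We claim that $\kappa_k\ge\kappa_l$ whenever $y_k\ge y_l>0$. This is a version, for unequal success probabilities, of the familiar fact that the influences of a threshold function are ordered like its weights (see O'Donnell, 2014). For $k\ne l$, let $G_{ij}=\Pr(\hat a\le a\mid Y_k=i,Y_l=j)$. Since $H(y_k)\ge H(y_l)$, we have $G_{00}\ge G_{01}\ge G_{10}$. Therefore
\[
\bPhi(x_l)G_{00}+\Phi(x_l)G_{01}\ge\bPhi(x_k)G_{00}+\Phi(x_k)G_{10},
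\]
which is the claim.

Set $\sigma=-p'/p=(\rho'-\rho\av g)/(A+\rho)$, which is nonnegative by (C1). By \eqref{eq:score} and \eqref{eq:kappa},
\begin{equation}\label{eq:C}
\frac{C(a)}p=\frac\rho A\sum_UB_kg_k\kappa_k-\sum_LB_lg_l\kappa_l+\sigma\sum_{k=1}^KB_k\kappa_k .
\end{equation}
Individuals with $y_l\le0$ have $g_l\le0$, so their terms are nonnegative and may be dropped. For $l\in\mathcal F(a)$, \eqref{eq:kappa} gives $-B_lg_l\kappa_l\ge-\Phi(x_l)H'(y_l)G(a)$. It remains to show that the other terms in \eqref{eq:C} have a nonnegative sum.

By the claim, $\kappa$ restricted to $\{k:y_k>0\}$ is a nonnegative combination of indicators of upper sets $\{k:x_k\ge c\}$. It suffices to treat each indicator. An upper set contained in $U$ gives a positive sum, since $g_k>0$ on $U$. Any other upper set has the form $U\cup L_1$ with $L_1\subset L$, and gives
\[
S=\rho\av g+\sigma A+\sigma\sum_{L_1}B_l-\sum_{L_1\setminus\mathcal F(a)}B_lg_l .
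\]
If $\sigma\ge g_i$ for all $i\in L_1$, then $S>0$. Otherwise (C1) gives $\rho_l'\ge\sigma\rho_l$ for all $l\in L\setminus L_1$. Using $\rho\av g+\sigma A=\rho'-\sigma\rho$, we then find
\[
S=\sum_{L\setminus L_1}(\rho_l'-\sigma\rho_l)+\sigma\sum_{L_1}(B_l-\rho_l)+\Big(\sum_{L_1}\rho_l'-\sum_{L_1\setminus\mathcal F(a)}B_lg_l\Big)\ge0 .
\]
Under the additional hypotheses, $S>0$ in both cases. Also $\{\hat a>a\}$ is then the event that all outcomes equal one, so every $\kappa_k$ is positive. Hence $C(a)>0$.
\end{proof}

\subsection{Shifts that move the split point away from zero}

The natural choice is
\[
\rho_l^*=B_l\chi_l/\av\chi .
\]
It extends smoothly to $a=0$, with value $B_lh(x_l)/\av{h(x)}$. We mark the corresponding quantities by a star. Thus $Q^*=0$ and $p^*=\sum_U\mu_k/\sum_{k=1}^K\mu_k$.

By \eqref{eq:dav}, Lemma~\ref{lem:mono}(a) and Chebyshev's inequality, for $a\neq0$,
\begin{equation}\label{eq:logchi}
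(\log\av\chi)'=\frac{\av{\chi\xi}}{\av\chi}-\av g\le\av\lambda,
\qquad\text{so}\qquad(\log\rho_l^*)'\ge\xi_l-\av\lambda .
\end{equation}
The last expression is at least $\av\xi-\av\lambda=\av g$. It is also at least $\xi_i-\lambda_i=g_i$ for $i\in L$ with $x_i\ge x_l$. Hence $\rho_l^*$ satisfies (C1) for either sign of $a$. It satisfies (C2) because $\chi$ is increasing. If $a>0$ and $y_l>0$, Lemma~\ref{lem:mono}(c) gives
\[
(\log\rho_l^*)'\ge g_l+\lambda_l-\av\lambda>g_l\av\chi/\chi_l=B_lg_l/\rho_l^*,
\]
so (C3) holds strictly.

Let $a_0=\max(0,-\tau)$. On $\{\hat a=\infty\}$ we have $Z^*(a)\to0=Z^*(\hat a)$ as $a\to\infty$. Since $Q^*=0$, Lemma~\ref{lem:cov} yields
\begin{equation}\label{eq:out}
\E[Z^*(\hat a)-Z^*(a_0);\,\hat a>a_0]=\int_{a_0}^\infty C^*(a)\,da>0 .
\end{equation}

Now consider the reflection $(x_k,Y_k,a,\tau)\mapsto(-x_k,1-Y_k,-a,-\tau)$. It changes the sign of each score, exchanges $U$ with $L$, and replaces $p^*$ by $1-p^*$. It therefore preserves both $Z^*$ and $\sum_Us_k(\hat a)$. So we may assume from now on that $\tau>0$. Applying \eqref{eq:out} to the cluster and to its reflection gives
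\begin{equation}\label{eq:I12}
\begin{aligned}
I_1&:=\E[Z^*(\hat a)-Z^*(0);\,\hat a>0]>0,\\
I_2&:=\E[Z^*(\hat a)-Z^*(-\tau);\,\hat a<-\tau]>0 .
\end{aligned}
\end{equation}

\subsection{Shifts that move the split point toward zero}

On $[-\tau,0]$, the functions $\rho_l^*$ can violate (C3). We replace them by functions that keep (C3) until the mean $Q$ grows fast enough to cover the loss in Lemma~\ref{lem:cov}.

\begin{lemma}\label{lem:in}
For each $l\in L$ there is a positive, continuous, piecewise smooth function $\rho_l$ on $[-\tau,0]$, with $\rho_l(0)=\rho_l^*(0)$, that satisfies (C1), (C2) and
\begin{equation}\label{eq:surplus}
\rho_l\av\chi-\mu_l\ge\Phi(x_l)\int_a^01\{l\in\mathcal F(s)\}\,H'(x_l+s)\,ds,\qquad -\tau\le a\le0 .
\end{equation}
\end{lemma}

\begin{proof}
If $x_l\le0$, take $\rho_l=\rho_l^*$. Then (C3) is vacuous and both sides of \eqref{eq:surplus} vanish.

Let $x_l>0$. Put $t=-a$, so that $y_k=x_k-t$, and let a dot denote a derivative in $t$. Define
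\[
\delta(t)=\av x-x_l=\av y-y_l>0,\qquad D(t)=\int_0^t\delta(s)\,ds,\qquad \theta=\frac{h(x_l)}{\av{h(x)}_{t=0}}\le1 .
\]
We construct $\rho_l$ in three stages.

\emph{Stage 1.} Set
\[
\rho_l=\theta B_l(1-\zeta),\qquad \zeta(t)=\frac1{H(y_l)}\int_0^tH(x_l-s)\,\varepsilon(x_l-s)\,\delta(s)\,ds,
\]
up to the first time $t_1$ at which $\zeta=0.73$ or $y_l=0$. The initial value is $\rho_l^*(0)$, and (C2) holds. Differentiation gives
\begin{equation}\label{eq:rate}
-\dot\rho_l=\theta B_l\,\varepsilon(y_l)\av y\ge\rho_l\,\varepsilon(y_l)\av y .
\end{equation}
Since $g(y)\le\varepsilon(y_l)y$ for all $y\ge y_l$, (C1) follows.

To verify (C3), note that the weights defining $\av\cdot$ at time $t$ are those at time $0$ multiplied by
\[
\frac{H(y_k)}{H(x_k)}=\frac{h(x_k-t)}{h(x_k)}\cdot\frac{\Phi(x_k)}{\Phi(y_k)} .
\]
The first factor increases in $x_k$, by log-concavity of $h$. The second lies in $[1,1/\Phi(y_l)]$. Chebyshev's inequality therefore gives $\delta(t)\ge\Phi(y_l)\delta(0)$. Using $0<h'<1$ and Lemma~\ref{lem:normal}(b), we get
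\[
\frac1\theta-1\le\frac{\delta(0)}{h(x_l)}\le\frac{\delta(t)}{\Phi(y_l)h(y_l)}\le\frac{\delta(t)}{y_l}.
\]
Thus $\theta\av y\ge y_l$, and the equality in \eqref{eq:rate} gives (C3).

In this stage the right side of \eqref{eq:surplus} is therefore zero. Since $H\varepsilon$ is nonincreasing,
\begin{equation}\label{eq:zeta}
\zeta\le\varepsilon(y_l)D\le\gamma D .
\end{equation}
By \eqref{eq:logchi} and Lemma~\ref{lem:mono}(b), the $t$-derivative of $\log(\av\chi/\chi_l)$ is at least $\lambda_l-\av\lambda\ge\delta/2$. The ratio $\av\chi/\chi_l$ starts at $1/\theta$. Hence
\[
\frac{\rho_l\av\chi}{\mu_l}\ge(1-\zeta)e^{D/2}\ge(1-\zeta)e^{\zeta/(2\gamma)}\ge1 .
\]
The last inequality holds on $0\le\zeta\le0.73$ by log-concavity, because $\log0.27>-1.31$ and $0.73/(2\gamma)>1.33$. This proves \eqref{eq:surplus} for $t\le t_1$.

\emph{Stage 2.} If $t_1<x_l$, continue on $[t_1,x_l]$ by solving $\dot\rho_l=-\gamma\av y\rho_l$. Since $g(y)\le\gamma y$ for $y\ge0$, (C1) holds. Since $\dot B_l=-g_lB_l$, (C2) persists. Condition (C3) may now fail.

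For \eqref{eq:surplus}, observe that
\[
\dot\chi_k=\phi(y_k)/\bPhi(x_k)=h(x_k)e^{x_kt-t^2/2}
\]
increases in $x_k$, and so does $y_k-g_k$. Thus \eqref{eq:dav} and Chebyshev's inequality give, for $0\le t\le x_l$,
\begin{equation}\label{eq:growth}
\frac d{dt}\av{\dot\chi}=\av{\dot\chi\,(y-g)}+\av{\dot\chi}\av g\ge\av{\dot\chi}\av y .
\end{equation}
Integrating, we obtain $\av{\dot\chi}\ge\theta^{-1}h(x_l)\,e^D\phi(y_l)/\phi(x_l)$.

Write $y^\circ=x_l-t_1$. At $t_1$ we have $\zeta=0.73$, so $D\ge0.73/\varepsilon(y^\circ)$ by \eqref{eq:zeta}. Consequently
\[
\rho_l\av{\dot\chi}\ge0.27\,v(y^\circ)\exp\{0.73/\varepsilon(y^\circ)\}
\]
at $t_1$. By \eqref{eq:growth}, the product $\rho_l\av{\dot\chi}$ is nondecreasing in Stage 2, so this bound holds throughout the stage.

Next, $\chi_ky_k\le\dot\chi_k$ because $y\bPhi(y)\le\phi(y)$. Also $\av\chi\av y\le\av{\chi y}$, and $0\le g_k\le\gamma y_k$ on $U$. Therefore
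\[
\frac d{dt}\big(\rho_l\av\chi\big)
=\rho_l\big\{\av{\dot\chi}-\av{\chi g}+\av\chi\av g-\gamma\av\chi\av y\big\}
\ge(1-2\gamma)\rho_l\av{\dot\chi}.
\]
Since $0.27(1-2\gamma)>0.12$, Lemma~\ref{lem:normal}(d) shows that the right side is at least $h'(y^\circ)\ge h'(y_l)$. Finally, $\mu_l=\Phi(x_l)H(y_l)-h(y_l)$, so
\[
\frac d{dt}\big(\rho_l\av\chi-\mu_l\big)\ge\Phi(x_l)H'(y_l).
\]
Thus \eqref{eq:surplus} persists on $[t_1,x_l]$.

\emph{Stage 3.} On $[x_l,\tau]$ we have $y_l\le0$, so (C2) and (C3) are vacuous. Let $\Delta\ge0$ be the value of $\rho_l\av\chi-\mu_l$ at $t=x_l$, and set
\[
\rho_l=\frac{\mu_l+\Delta}{\av\chi}=\rho_l^*\Big(1+\frac\Delta{\mu_l}\Big).
\]
Both sides of \eqref{eq:surplus} remain constant. The mean score $\mu_l$ increases in $t$, so $-\dot\rho_l/\rho_l\ge-\dot\rho_l^*/\rho_l^*$. Hence (C1) is inherited from $\rho_l^*$.
\end{proof}

\subsection{Completion of the proof}

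\begin{proof}[Proof of Proposition \ref{pro:key}]
Define $p$, $Z$ and $Q$ on $[-\tau,0]$ from the functions in Lemma~\ref{lem:in}, and put $\tilde a=\max(\hat a,-\tau)$. The variable $Z(0)=Z^*(0)$ has mean zero, so
\[
\E\sum_Us_k(\hat a)=\E[Z^*(\hat a)-Z^*(0)]=I_1+I_2+I_3+I_4 .
\]
Here $I_1$ and $I_2$ are the positive quantities in \eqref{eq:I12}, and
\[
I_3=\E[Z(\tilde a)-Z(0);\,\hat a<0],\qquad I_4=\E[Z^*(-\tau)-Z(-\tau);\,\hat a<-\tau].
\]

To bound $I_3$, define
\[
W(a)=Q(a)-\int_a^0p(s)\sum_{l\in\mathcal F(s)}\Phi(x_l)H'(x_l+s)\,ds .
\]
The function $p$ is nonincreasing by Lemma~\ref{lem:cov}. Hence \eqref{eq:Q} and \eqref{eq:surplus} give $Q\ge W\ge0$ on $[-\tau,0]$, with $W(0)=0$. Using Lemma~\ref{lem:cov} again,
\begin{align*}
I_3&=-\int_{-\tau}^0\E[Z'(a);\,\hat a\le a]\,da=\int_{-\tau}^0\{C(a)-Q'(a)G(a)\}\,da\\
&\ge-\int_{-\tau}^0W'(a)G(a)\,da=\E[W(\tilde a);\,\hat a<0]\ge0 .
\end{align*}

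At $a=-\tau$ we have $0\le Q=(p^*-p)\sum_k\mu_k$, and every $\mu_k$ is positive. Hence $p^*(-\tau)\ge p(-\tau)$. The total score at $-\tau$ is negative on $\{\hat a<-\tau\}$, so
\[
I_4=\{p^*(-\tau)-p(-\tau)\}\ \E\Big[-\sum_ks_k(-\tau);\ \hat a<-\tau\Big]\ge0 .
\]
Therefore $\E\sum_Us_k(\hat a)>0$.
\end{proof}

\end{document}
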